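\documentclass[twoside]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\CL}{C([0,T];L^2(\Omega))}
\DeclareMathOperator{\dv}{div}

\keywords{Degenerate parabolic equations; bilinear optimal control; second-order optimality conditions; loss of compactness.}

\begin{document}
\title[A sharp horizon for second-order conditions]{Second-order conditions for the bilinear control of degenerate equations without compactness: a sharp time horizon}
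\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the bilinear optimal control of a parabolic equation whose diffusion coefficient is continuous, positive in a bounded domain of $\R^n$, and vanishes on the boundary at an arbitrary rate. Quadratic growth at a stationary control is shown to be equivalent to positivity of the Hessian on the critical cone together with growth in a boundary layer. When the control acts on the whole domain, the Hessian condition alone suffices for all parameters and bounded data exactly when the energy space embeds compactly in $L^2$. Without compactness it still suffices up to an explicit horizon, which depends only on the upper control bound $M$ and a spectral constant, and it fails for every larger horizon. This sufficiency is proved on an interval, or when the square root of the coefficient is Lipschitz, for data and controls having limits at the boundary. For the coefficient $(1-|x|^2)^\kappa$ with $\kappa>2$ and a control acting on the whole unit ball, no hypothesis on the control is needed: the Hessian condition suffices for all continuous data if and only if $MT\le1$.
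\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with local optimality in the control of the equation
\begin{equation}\label{model}
\left\{
\begin{array}{rcll}
y_t-\dv(a(x)\nabla y)&=&v\mathbf 1_\omega\, y&\text{in }Q:=(0,T)\times\Om,\\
a\,\partial_{\mathbf n} y&=&0&\text{on }(0,T)\times\partial\Om,\\
y(0,\cdot)&=&y^0&\text{in }\Om.
\end{array}\right.
\end{equation}
Here $\omega\subset\Om\subset\R^n$ are nonempty bounded open sets and $\omega_T=(0,T)\times\omega$. The boundary condition is meant in the variational sense, so $\partial\Om$ need not be regular. Writing $G(v)$ for the solution of \eqref{model}, we minimize
\begin{equation}\label{optimal}
\J(v)=\frac12\|G(v)(T)-y^d\|^2_{L^2(\Om)}+\frac\alpha2\|v\|^2_{L^2(\omega_T)}
\quad\text{over}\quad \U=\{v\in L^\infty(\omega_T):m\le v\le M\},
\end{equation}
where $\alpha>0$, $m<M$ are real numbers and $y^0,y^d\in L^\infty(\Om)$. Diffusions that degenerate at the boundary arise in climatology \cite{budyko} and in population genetics \cite{EM}.

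Second-order conditions for bilinear problems with controls depending only on time are given in \cite{ABK} for semigroups, in \cite{AT} for the Fokker--Planck equation, and in \cite{ED} for sparse controls. In \cite{ED} the semigroup need not be compact, because a scalar control already provides the required weak continuity. That is no longer so for controls depending on $x$. Such controls are considered in \cite{CWW} for elliptic equations and in \cite{KMW} for fractional diffusion.

The closest work is that of Kenne, Djomegne and Zongo \cite{KDZ}. They take $\Om=(-1,1)$ and $a\in C^1([-1,1])$, positive inside and zero at $\pm1$, with $x\mapsto\int_0^x ds/a(s)$ integrable. By Fubini's theorem, the last condition reads
\begin{equation}\label{KDZ}
\int_{-1}^1\frac{1-|x|}{a(x)}\,dx<\infty .
\end{equation}
Their Theorem 6.8 states that $\J$ grows quadratically in an $L^2$-neighbourhood of every stationary control at which $\J''$ is positive on the nonzero critical directions. We call this implication the \emph{second-order test}. Their proof applies the abstract theorem of Casas and Tr\"oltzsch \cite{CT}, whose hypotheses are checked through the compact embedding of the energy space $H^1_a(\Om)$ in $L^2(\Om)$. For $a=(1-x^2)^\kappa$ this embedding is not compact when $\kappa\ge2$.

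We determine what becomes of the test when compactness is lost. Our standing hypothesis is the following.

\begin{assumption}\label{ass1}
$a\in C(\overline\Om)$, $a>0$ in $\Om$, and $a=0$ on $\partial\Om$.
\end{assumption}

The next one is used only where it is mentioned.

\begin{assumption}\label{ass2}
Either $\Om=(-1,1)$, or $\sqrt a$, extended by zero, is Lipschitz on $\R^n$.
\end{assumption}

We measure the degeneracy at $\xi\in\overline\Om$ by
\begin{equation}\label{lambda}
\lambda(\xi)=\lim_{r\downarrow0}\ \inf\Big\{\int_\Om a|\nabla f|^2dx:\ f\in H^1_a(\Om),\ \|f\|_{L^2(\Om)}=1,\ f=0\text{ outside }B_r(\xi)\Big\}\in[0,\infty],
\end{equation}
and we put $\Sigma=\{\xi:\lambda(\xi)<\infty\}$. By Poincar\'e's inequality, $\Sigma\subset\partial\Om$. The critical horizon is
\begin{equation}\label{Tstar}
T^*(M,\lambda)=
\begin{cases}
1/M&\text{if }\lambda=0<M,\\[1mm]
\dfrac{\arccos(1-\lambda/M)}{\sqrt{\lambda(2M-\lambda)}}&\text{if }0<\lambda<2M,\\[3mm]
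+\infty&\text{if }\lambda\ge 2M.
\end{cases}
\end{equation}
Our main results are these.
\begin{enumerate}[(1)]
\item A stationary control has quadratic growth if and only if the Hessian condition holds and $\J$ grows quadratically under perturbations confined to some boundary layer (Theorem \ref{thmchar}).
\item The test is valid if $\Sigma\cap\overline\omega=\emptyset$. Under Assumption \ref{ass2} it is also valid if, at each $\xi\in\Sigma\cap\overline\omega$, the data and the control have limits and $T\le T^*(M,\lambda(\xi))$ (Theorem \ref{thmmain}). Nothing is required of $\alpha$, of $m$, or of the size of the data.
\item If $\omega=\Om$ and $T>T^*(M,\lambda(\xi))$ for some $\xi$, the test fails, even for constant data and a constant control (Theorem \ref{thmsharp}).
\item If $\omega=\Om$, $\sqrt a$ is Lipschitz and $\nabla\sqrt a\to0$ at the boundary, then the test is valid for all data in $C(\overline\Om)$ and all stationary controls if and only if $MT\le1$ (Corollary \ref{cor}).
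\end{enumerate}

\begin{remark}
Condition \eqref{KDZ} implies $\Sigma=\emptyset$ (Lemma \ref{embed}), so (2) contains the theorem of \cite{KDZ} with no added hypothesis. In (4), the existence of limits of the control is proved, by means of a Liouville theorem. We do not know whether this hypothesis can be dropped from (2) in general, for instance when $a=(1-x^2)^2$.
\end{remark}

Several of our tools are classical. Formula \eqref{lambda} is a local form of Persson's formula for the bottom of the essential spectrum \cite{persson}. The splitting behind (1) is in the spirit of concentration--compactness \cite{PLL} and of the decompositions used for strong minima in \cite{BS,GM}. The divergence of the integral \eqref{KDZ} at an endpoint is Feller's criterion for a natural boundary \cite{feller}. We also use the IMS localization formula, the Riccati method of the calculus of variations, and the truncation method of \cite{BCLS}.

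Section \ref{s2} collects properties of the state equation, and Section \ref{s3} shows that optimal controls exist. Section \ref{s4} treats the dependence of the state and the cost on the control. Section \ref{s5} describes stationary controls near the boundary. The second-order results are in Section \ref{s6}.

\section{Well-posedness results}\label{s2}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Om)$, and $\|\cdot\|_Q$ for the norm of $L^2(Q)$. We set $d(x)=\operatorname{dist}(x,\partial\Om)$ and $K=\max\{|m|,|M|\}$. Controls are always extended by zero to $Q$. Let
$$
H^1_a(\Om)=\{f\in L^2(\Om)\cap H^1_{\rm loc}(\Om):\sqrt a\,\nabla f\in L^2(\Om)^n\},\qquad
\E(f,\phi)=\int_\Om a\nabla f\cdot\nabla\phi\,dx,
$$
and $\E(f)=\E(f,f)$. The form $\E$ is closed, and we denote by $A$ the associated nonnegative self-adjoint operator. For $\chi\in C_c^\infty(\R^n)$ we have the IMS formula
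\begin{equation}\label{IMS}
\E(f,\chi^2f)=\E(\chi f)-\int_\Om a|\nabla\chi|^2f^2dx .
\end{equation}
By Rellich's theorem, multiplication by $\mathbf 1_E$ is compact from $H^1_a(\Om)$ to $L^2(\Om)$ for every compact $E\subset\Om$. Since $a$ vanishes on $\partial\Om$, so is multiplication by $\sqrt a$.

\begin{lemma}\label{embed}
\begin{enumerate}[(i)]
\item The embedding $H^1_a(\Om)\hookrightarrow L^2(\Om)$ is compact if and only if $\Sigma=\emptyset$.
\item If $\Om=(-1,1)$ and $\int_0^1(1-x)/a(x)\,dx<\infty$, then $\lambda(1)=\infty$. The analogous statement holds at $-1$.
\item If $\Om$ is the unit ball and $a(x)/(1-|x|)^2\to c\in[0,\infty]$ as $x\to\xi\in\partial\Om$, then $\lambda(\xi)=c/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A point of $\Sigma$ gives a bounded sequence in $H^1_a(\Om)$ with unit $L^2$-norms and shrinking supports, which excludes compactness. Conversely, let $\Sigma=\emptyset$ and $L>0$. Choose finitely many $\chi_j\in C_c^\infty(\R^n)$ with $\sum\chi_j^2=1$ on $\overline\Om$ and supports so small that $L\|\chi_jf\|^2\le\E(\chi_jf)$ for all $f$. Then \eqref{IMS} gives $L\|f\|^2\le\E(f)+C_L\|\sqrt af\|^2$. As $L$ is arbitrary, weakly null sequences in $H^1_a(\Om)$ tend to zero in $L^2(\Om)$.

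(ii) If $f=0$ on $(-1,1-r)$, then $f(x)^2\le\E(f)\int_{1-r}^xds/a(s)$ for $x>1-r$. Hence $\|f\|^2\le\E(f)\int_{1-r}^1(1-s)/a(s)\,ds$.

(iii) Hardy's inequality $\int_0^rf^2ds\le4\int_0^rs^2f'^2ds$ holds when $f(r)=0$. The functions $s^{-\beta}-r^{-\beta}$, $\beta\uparrow\frac12$, show that the constant is optimal for each $r$. Applying the inequality along radii, with $s=1-|x|$, gives $\lambda(\xi)\ge c/4$. For the reverse inequality, multiply a nearly optimal radial function by a fixed angular cut-off of small support and let $r\to0$. The cut-off contributes $O(r^2)$ to the Rayleigh quotient when $c<\infty$.
\end{proof}

\subsection{Existence results}
Let $w\in L^\infty(Q)$ with $|w|\le K$, $f\in L^2(Q)$ and $z^0\in L^2(\Om)$. By the theory of J.-L. Lions \cite{JLL}, the problem
\begin{equation}\label{lin}
z_t+Az=wz+f,\qquad z(0)=z^0
\end{equation}
has a unique weak solution $z\in L^2(0,T;H^1_a(\Om))\cap\CL$. When $z^0=0$ we denote it by $S_wf$. Consider the Hilbert space
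$$X=H^1(0,T;L^2(\Om))\cap L^2(0,T;D(A))\hookrightarrow C([0,T];H^1_a(\Om)).$$
The energy identity, Gronwall's lemma and maximal regularity for self-adjoint operators give
\begin{equation}\label{est}
\|S_wf\|_X\le C\|f\|_Q,\qquad \sup_t\|(S_wf)(t)\|^2\le C\int_Q|f\,S_wf|,
\end{equation}
with $C=C(K,T)$. By the Arzel\`a--Ascoli theorem,
\begin{equation}\label{comp}
\text{multiplication by $\sqrt a$, or by $\mathbf 1_E$ with $E\subset\Om$ compact, is compact from $X$ to }\CL.
\end{equation}

\subsection{Maximum principle results}
The space $H^1_a(\Om)$ is stable under truncation, so testing with negative parts yields the comparison principle for \eqref{lin}. In particular $e^{-tA}$ preserves positivity, $e^{-tA}1=1$, and
\begin{equation}\label{dom}
|z(t)|\le e^{KT}\Big(e^{-tA}|z^0|+\int_0^te^{-(t-s)A}|f(s)|\,ds\Big).
\end{equation}
Thus $G(\U)$ is bounded in $L^\infty(Q)$. Moreover, the solution $Z_w$ with $z^0=1$ and $f=0$ satisfies $e^{-Kt}\le Z_w\le e^{Kt}$.

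\begin{definition}
For a ball $B$, let $Q_B=(0,T)\times(\Om\cap B)$. A function $f\in L^\infty(Q)$ \emph{has the limit} $\bar f\in L^\infty(0,T)$ at $\xi\in\partial\Om$ if $\|f-\bar f\|_{L^\infty(Q_{B_r(\xi)})}\to0$ as $r\to0$. This applies in particular to functions of $x$ alone. A limit that does not depend on $t$ is denoted by $f(\xi)$.
\end{definition}

At a point of $\Sigma$ the equation reduces to an ordinary differential equation.

\begin{lemma}\label{frozen}
Let Assumption \ref{ass2} hold and $\xi\in\Sigma$. Let $z$ solve \eqref{lin} with $f=0$, where $z^0\in L^\infty(\Om)$ has the limit $c$ at $\xi$.
\begin{enumerate}[(i)]
\item $z-cZ_w$ has the limit $0$ at $\xi$, uniformly with respect to $w$ with $|w|\le K$.
\item If $w$ has the limit $\bar w$ at $\xi$, then $z$ has the limit $\bar z(t)=c\exp\int_0^t\bar w$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1.} We construct a bounded $b\in H^1_a(\Om)$ that has the limit $0$ at $\xi$, has a positive infimum outside each ball centred at $\xi$, and satisfies
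\begin{equation}\label{barrier}
\E(b,\phi)+C(b,\phi)\ge0\qquad\text{for all }0\le\phi\in H^1_a(\Om).
\end{equation}

If $\sqrt a$ is Lipschitz, take $b=|x-\xi|^2$. Then $|a\nabla b|\le Cd^2$ and $|\dv(a\nabla b)|\le Cb$. Integrate by parts against $\phi\min\{1,(d/\delta-1)^+\}$. The term containing the gradient of the cut-off is $O(\delta)$. Hence $\E(b,\phi)=-(\dv(a\nabla b),\phi)$, and \eqref{barrier} follows.

If $\Om=(-1,1)$ and, say, $\xi=1$, let $b$ minimize $\E(b)+\|b\|^2$ subject to $b=1$ on $(-1,0]$. Then $0\le b\le1$, and the Euler equation gives $-a(x)b'(x)=\int_x^1b$ on $(0,1)$. So $b$ is nonincreasing and $-b'\ge b(1^-)(1-x)/a$. Since $\int_0^1(1-x)/a=\infty$ by Lemma \ref{embed}(ii), we get $b(1^-)=0$. If $b$ vanished at a point of $(0,1)$, so would $ab'$, and uniqueness for $(ab')'=b$ would contradict $b(0)=1$. Finally, the Euler equation tested with $(\phi-\phi(0))\mathbf 1_{(0,1)}$ gives
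$$\E(b,\phi)+(b,\phi)=\phi(0)\int_0^1b+\int_{-1}^0\phi\ge0 .$$

\textbf{Step 2.} By \eqref{barrier} and comparison, $e^{-tA}b\le e^{Ct}b$. A bounded function $F$ with limit $0$ at $\xi$ satisfies $|F|\le\eps+C_\eps b$ for each $\eps>0$. Therefore $e^{-tA}|F|\le\eps+C_\eps e^{CT}b$ for $t\le T$. Both assertions now follow from \eqref{dom}. Indeed, $z-cZ_w$ and $z-\bar z$ solve \eqref{lin} with initial datum $z^0-c$ and with sources $0$ and $(w-\bar w)\bar z$, respectively.
\end{proof}

\section{Solvability of the optimization problem}\label{s3}

The lack of compactness does not affect existence.

\begin{proposition}
Problem \eqref{optimal} has a solution.
\end{proposition}

\begin{proof}
Take a minimizing sequence $v_k\rightharpoonup u\in\U$ in $L^2(\omega_T)$, and let $y_k=G(v_k)=e^{-tA}y^0+S_0(v_ky_k)$. By \eqref{est} and \eqref{comp}, a subsequence of $(y_k)$ converges in $C([0,T];L^2(E))$ for every compact $E\subset\Om$. Being uniformly bounded, it converges in $\CL$, say to $y$. Then $v_ky_k\rightharpoonup uy$, so $y=G(u)$ and $\J(u)\le\liminf\J(v_k)$.
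\end{proof}

\begin{definition}
Let $u\in\U$. A perturbation $h$ is \emph{admissible} if $u+h\in\U$, and we then put
$$\D(h)=2\big(\J(u+h)-\J(u)\big).$$
We say that $u$ has \emph{quadratic growth} if there are $\gamma,\eps>0$ such that
\begin{equation}\label{QG}
\D(h)\ge\gamma\|h\|_Q^2\qquad\text{for all admissible $h$ with }\|h\|_Q<\eps.
\end{equation}
We call $u$ an \emph{$L^2$-local solution} if \eqref{QG} holds with $\gamma=0$.
\end{definition}

\section{Regularity results for the control-to-state mapping}\label{s4}

Fix $u\in\U$ and let $y=G(u)$. The adjoint state $q\in L^\infty(Q)$ and the function $g$ are defined by
\begin{equation}\label{adj}
-q_t+Aq=uq,\qquad q(T)=y(T)-y^d,\qquad g=\alpha u+yq .
\end{equation}
For $v\in L^2(\omega_T)$ we set, as in \cite{KDZ},
\begin{equation}\label{hess}
\rho_v=S_u(yv),\qquad \J''(u)v^2=\alpha\|v\|_Q^2+2\int_Qqv\rho_v+\|\rho_v(T)\|^2 .
\end{equation}
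By \eqref{est}, this quadratic form is continuous on $L^2(\omega_T)$.

\begin{proposition}
Let $h$ be admissible and $z=G(u+h)-y$. Then $z=S_{u+h}(yh)$ and
\begin{align}
\D(h)&=\int_Q\big(2gh+\alpha h^2+2qhz\big)+\|z(T)\|^2\label{exact}\\
&=2\int_Qgh+\J''(u)h^2+O\big(\|h\|_{L^\infty(Q)}\|h\|_Q^2\big).\label{taylor}
\end{align}
\end{proposition}

\begin{proof}
We have $z_t+Az=uz+h(y+z)$ and $z(0)=0$. Testing with $q$ gives $(y(T)-y^d,z(T))=\int_Qqh(y+z)$, and \eqref{exact} follows by expanding the squares in $\J$. Since $z-\rho_h=S_u(hz)$, estimate \eqref{est} gives \eqref{taylor}.
\end{proof}

\begin{proposition}\label{weak}
Let $|w_k|\le K$, $w_k\to u$ in $L^2(Q)$ and $f_k\rightharpoonup f$ in $L^2(Q)$. Then $S_{w_k}f_k\rightharpoonup S_uf$ in $X$. If all $f_k$ vanish outside $(0,T)\times E$ for one compact set $E\subset\Om$, the convergence is strong in $\CL$.
\end{proposition}

\begin{proof}
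Put $z_k=S_{w_k}f_k$ and $z=S_uf$. The sequence $(w_k-u)z_k$ is bounded in $L^2(Q)$ and tends to zero in $L^1(Q)$, so it is weakly null in $L^2(Q)$. As $z_k=S_u(f_k+(w_k-u)z_k)$, the first claim follows. Next,
$$z_k-z=S_{w_k}\big(f_k-f+(w_k-u)z\big).$$
Here $(w_k-u)z\to0$ in $L^2(Q)$ by dominated convergence, and $\mathbf 1_E(z_k-z)\to0$ by \eqref{comp}. The second estimate in \eqref{est} gives the second claim.
\end{proof}

\section{First-order necessary optimality conditions}\label{s5}

Let $\Pi$ be the projection of $\R$ onto $[m,M]$. By \eqref{taylor}, every $L^2$-local solution $u$ satisfies
\begin{equation}\label{stat}
gh\ge0\ \text{ a.e. for every admissible }h,\qquad\text{or equivalently}\qquad u=\Pi(-yq/\alpha)\ \text{ in }\omega_T .
\end{equation}
A control satisfying \eqref{stat} is called \emph{stationary}.

\begin{remark}\label{const}
Let Assumption \ref{ass2} hold, and suppose that $y^0$, $y^d$ and a stationary control $u$ have limits at $\xi\in\Sigma\cap\overline\omega$. Denote the limit of $u$ by $\bar u$. By Lemma \ref{frozen}, used forward and then backward in time, $y$ and $q$ have limits $\bar y$ and $\bar q$ with $\bar y'=\bar u\bar y$ and $\bar q'=-\bar u\bar q$. Thus $\bar y\bar q$ is constant. By \eqref{stat}, $\bar u$ is a constant $u(\xi)\in[m,M]$, and so $\bar y(t)=y^0(\xi)e^{u(\xi)t}$.
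\end{remark}

We say that $a$ is \emph{flat} at $\xi\in\partial\Om$ if $\sqrt a$, extended by zero, is Lipschitz on $\R^n$ and $\nabla\sqrt a$ has the limit $0$ at $\xi$. The goal of this section is the next theorem.

\begin{theorem}[Boundary limits of stationary controls]\label{thmlimit}
Let $a$ be flat at $\xi$. Then $\lambda(\xi)=0$. Suppose in addition that $MT\le1$, that $\omega\supset\Om\cap B_r(\xi)$ for some $r>0$, and that $y^0,y^d$ have limits at $\xi$. Then every stationary control has a limit at $\xi$.
\end{theorem}

We need two lemmas. Define
$$
\tau(\mu,\nu)=\int_0^\infty\frac{ds}{\mu(1+s^2)+2\nu s}\quad\text{if }\mu>0\text{ and }\nu>-\mu,\qquad \tau(\mu,\nu)=+\infty\quad\text{otherwise}.
$$
This function is nonincreasing in each variable. For $0<\vartheta<\pi$ we have $\int_0^\infty(1+2s\cos\vartheta+s^2)^{-1}ds=\vartheta/\sin\vartheta$. Consequently
\begin{equation}\label{tauT}
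T^*(M,\lambda)=\tau(M,M-\lambda).
\end{equation}

\begin{lemma}\label{riccati}
Let $\mu,\beta,L>0$, $\nu\in\R$ and $T\le\tau(\mu,\nu)$. There is $\eta>0$ with the following property. Suppose that $N\ge0$, $0\le\varphi\in H^1(0,T)$ and $0\le\psi\in L^2(0,T)$ satisfy
$$
\varphi(0)=0,\qquad\|\psi\|_{L^2}\le N,\qquad\|\varphi'\|_{L^2}\le LN,\qquad
\varphi\varphi'\le(\nu-\mu+\eta)\varphi^2+(1+\eta)\psi\varphi .
$$
Then
$$2\mu\int_0^T\psi\varphi\,dt\le(1-\eta)N^2+\beta\varphi(T)^2 .$$
\end{lemma}

\begin{proof}
Otherwise there are counterexamples with $\eta\to0$, which we normalize by $N=1$. Along a subsequence the functions $\psi$ converge weakly in $L^2$, and the functions $\varphi$ converge weakly in $H^1$ and uniformly. The limits satisfy $\|\psi\|_{L^2}\le1$ and
\begin{equation}\label{r1}
\varrho:=(\nu-\mu)\varphi^2+\psi\varphi-\varphi\varphi'\ge0,\qquad 2\mu\int_0^T\psi\varphi\ge1+\beta\varphi(T)^2 .
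\end{equation}
Let $k$ solve $-k'=\mu(1+k^2)+2\nu k$ with $k(T)=0$. Since $T\le\tau(\mu,\nu)$, the function $k$ exists and is positive on $(0,T)$, and $k(t)=O(1/t)$ as $t\to0$. Also $\varphi(t)^2\le t\int_0^t\varphi'^2=o(t)$. So $k\varphi^2$ vanishes at both ends of $(0,T)$. A direct computation gives
$$
(\mu k\varphi^2)'=\psi^2-2\mu\psi\varphi-\big(\psi-\mu(1+k)\varphi\big)^2-2\mu k\varrho .
$$
Integrating and using \eqref{r1}, we obtain $2\mu\int_0^Tk\varrho\le-\beta\varphi(T)^2$. Hence $\varrho=0$ and $\varphi(T)=0$. Then $e^{-2(\nu-\mu)t}\varphi^2$ is nondecreasing and vanishes at $T$. So $\varphi=0$, which contradicts \eqref{r1}.
\end{proof}

\begin{lemma}[A Liouville theorem]\label{liouville}
Let $MT\le1$ and $c,c^d\in\R$. On $(0,T)\times\R^n$, the system
\begin{equation}\label{limsys}
\begin{gathered}
Y_t-\Delta Y=UY,\qquad -P_t-\Delta P=UP,\qquad U=\Pi(-YP/\alpha),\\
Y(0)=c,\qquad P(T)=Y(T)-c^d
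\end{gathered}
\end{equation}
has exactly one bounded solution, and this solution does not depend on $x$.
\end{lemma}

\begin{proof}
Let $\bar u$ minimize $s\mapsto(ce^{sT}-c^d)^2+\alpha Ts^2$ on $[m,M]$. Put $\bar y=ce^{\bar ut}$ and $\bar q=(\bar y(T)-c^d)e^{\bar u(T-t)}$. Then $(\bar y,\bar q,\bar u)$ solves \eqref{limsys}. Let $(Y,P,U)$ be any bounded solution. It suffices to show that $h:=U-\bar u$ vanishes. If $c=0$, then $Y=0$ and $U=\Pi(0)=\bar u$. Assume $c\ne0$.

\textbf{Step 1.} The quotient $R=Y/\bar y$ solves $R_t-\Delta R=hR$ with $R(0)=1$, so $e^{-2KT}\le R\le e^{2KT}$. For $0<\eps\le1$ let $\zeta=\exp(-\eps\sqrt{1+|x|^2})$, which satisfies $|\nabla\zeta|+|\Delta\zeta|\le C\eps\zeta$. In this proof, constants do not depend on $\eps$, and $\iint$ denotes integration over $(0,T)\times\R^n$. Set $N^2=\iint h^2R^{-1}\zeta$.

The differences $z=Y-\bar y$ and $p=P-\bar q$ satisfy
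$$
z_t-\Delta z=\bar uz+hY,\quad z(0)=0,\qquad -p_t-\Delta p=\bar up+hP,\quad p(T)=z(T).
$$
Testing with $\zeta z$, $\zeta z_t$ and $\zeta p$ gives
$$\iint\big(z^2+z_t^2+|\nabla z|^2+p^2+|\nabla p|^2\big)\zeta\le CN^2 .$$
Differentiating $\int zp\,\zeta\,dx$ in time, we deduce
$$\int z(T)^2\zeta\,dx\le\iint h(Yp-Pz)\zeta+C\eps N^2 .$$
Now $Yp-Pz=YP/R-\bar y\bar qR$. The projection formulas give $hYP\le-\alpha hU$ and $-h\bar y\bar q\le\alpha h\bar u$. Therefore
\begin{equation}\label{l1}
\int z(T)^2\zeta\,dx+\alpha N^2\le\alpha\bar u\iint h\,(R-R^{-1})\,\zeta+C\eps N^2 .
\end{equation}

\textbf{Step 2.} For a smooth convex $\Phi\ge0$ on $(0,\infty)$, the equation for $R$ yields
\begin{equation}\label{l2}
\frac d{dt}\int\Phi(R)\zeta\,dx\le\int hR\,\Phi'(R)\zeta\,dx+C\eps\int\Phi(R)\zeta\,dx .
\end{equation}

If $\bar u\le0$, take $\Phi(R)=R+R^{-1}-2$, which is at most $Cz^2$. Then $\iint h(R-R^{-1})\zeta\ge-C\eps N^2$. By \eqref{l1}, $\alpha N^2\le C\eps N^2$, so $N=0$ for small $\eps$.

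If $\bar u>0$, let $\Psi=\frac12(R^{3/2}-R^{-1/2})$ and take $\Phi=\frac12\Psi^2=\frac18(R^3-2R+R^{-1})$. This function is convex, and
$$R\Phi'=3\Phi+\tfrac12(R-R^{-1}),\qquad \tfrac12(R-R^{-1})=R^{-1/2}\Psi .$$
Define $\varphi,\psi\ge0$ by $\varphi(t)^2=\int\Psi^2\zeta\,dx$ and $\psi(t)^2=\int h^2R^{-1}\zeta\,dx$. As $h\le M-\bar u$, inequality \eqref{l2} gives
$$\varphi\varphi'\le\big(\tfrac32(M-\bar u)+C\eps\big)\varphi^2+\psi\varphi .$$
Since $R=1+z/\bar y$, Step 1 provides $L,\beta>0$, independent of $\eps$, such that $\|\varphi'\|_{L^2}\le LN$ and $\alpha\beta\varphi(T)^2\le\int z(T)^2\zeta\,dx$. Take $\mu=\bar u$ and $\nu=\bar u+\frac32(M-\bar u)$. For $s\ge0$,
$$\mu(1+s^2)+2\nu s=\bar u(1-s+s^2)+3Ms\le M(1+s)^2,$$
so $\tau(\mu,\nu)\ge1/M\ge T$. For small $\eps$, Lemma \ref{riccati} gives
$$\bar u\iint h(R-R^{-1})\zeta\le2\bar u\int_0^T\psi\varphi\le(1-\eta)N^2+\beta\varphi(T)^2 .$$
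With \eqref{l1} we get $\alpha\eta N^2\le C\eps N^2$, and again $N=0$ for small $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmlimit}]
Let $x_j\in\Om$ tend to $\xi$. Set $r_j=\sqrt{a(x_j)}$ and $a_j(x)=r_j^{-2}a(x_j+r_jx)$. The Lipschitz constant of $\sqrt a$ on $B_r(\xi)$ tends to zero with $r$. Hence $a_j\to1$ in $W^{1,\infty}_{\rm loc}(\R^n)$. In particular, any given ball lies in the rescaled domain for large $j$.

For $0\ne\phi\in C_c^\infty(\R^n)$, the Rayleigh quotient of $\phi((\cdot-x_j)/r_j)$ tends to $\int|\nabla\phi|^2/\int\phi^2$. This can be made arbitrarily small, so $\lambda(\xi)=0$.

Let $u$ be stationary. The functions $y_j(t,x)=y(t,x_j+r_jx)$ and $q_j(t,x)=q(t,x_j+r_jx)$ are uniformly bounded. They solve parabolic equations with diffusion $a_j$ and uniformly bounded right-hand sides. By the interior H\"older estimate for bounded weak solutions of uniformly parabolic equations \cite[Ch.~III, \S10]{LSU}, a subsequence satisfies
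$$y_j\to Y\ \text{ locally uniformly in }(0,T]\times\R^n,\qquad q_j\to P\ \text{ locally uniformly in }[0,T)\times\R^n .$$
For smooth compactly supported $\phi$ we have $\dv(a_j\nabla\phi)\to\Delta\phi$ in $L^\infty$. We can thus pass to the limit in the equations, in the initial and final conditions, and in \eqref{stat}. The limit solves \eqref{limsys} with $c=y^0(\xi)$ and $c^d=y^d(\xi)$. By Lemma \ref{liouville}, $(Y,P)=(\bar y,\bar q)$, whatever the sequence $(x_j)$.

It follows that $y(t,x)\to\bar y(t)$ as $x\to\xi$, uniformly for $t\in[t_0,T]$, for each $t_0>0$. For $t\le t_0$, Lemma \ref{frozen}(i) gives $|y(t,x)-\bar y(t)|\le Ct_0+o(1)$. So $y$ has the limit $\bar y$ at $\xi$. Then $q(T)$ has a limit, and the same argument in reversed time shows that $q$ has the limit $\bar q$. We conclude by \eqref{stat}.
\end{proof}

\section{Second-order necessary and sufficient optimality conditions}\label{s6}

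\begin{definition}
Let $u$ be stationary. Its critical cone is
$$C_0(u)=\{v\in L^2(\omega_T):\ v\ge0\text{ where }u=m,\ \ v\le0\text{ where }u=M,\ \ gv=0\text{ a.e.}\}.$$
We consider the Hessian condition
\begin{equation}\label{SSC}
\J''(u)v^2>0\qquad\text{for all }v\in C_0(u)\setminus\{0\},
\end{equation}
and the boundary layer condition: there are $\gamma_0,\delta_0>0$ such that
\begin{equation}\label{BL}
\D(h)\ge\gamma_0\|h\|_Q^2\qquad\text{for all admissible $h$ vanishing where }d\ge\delta_0 .
\end{equation}
\end{definition}

\begin{theorem}[Characterization of quadratic growth]\label{thmchar}
A stationary control $u$ has quadratic growth if and only if it satisfies \eqref{SSC} and \eqref{BL}.
\end{theorem}

\begin{proof}
\textbf{Step 1.} Assume \eqref{QG}. The measure of $\{x\in\Om:d(x)<\delta\}$ tends to zero with $\delta$, and admissible perturbations are uniformly bounded. So \eqref{BL} holds.

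For $v\in C_0(u)$ let $v_j=\max\{j(m-u),\min\{v,j(M-u)\}\}$ on $\omega_T$. Then $gv_j=0$, $v_j\to v$ in $L^2$, and $sv_j$ is admissible for $0<s\le1/j$. Letting $s\to0$ in \eqref{taylor} and then $j\to\infty$, we get $\J''(u)v^2\ge\gamma\|v\|_Q^2$.

\textbf{Step 2.} Assume \eqref{SSC} and \eqref{BL}, and suppose that quadratic growth fails. There are admissible $h_k\neq0$ with $t_k:=\|h_k\|_Q\to0$ and $\D(h_k)\le t_k^2/k$. We may assume $v_k:=h_k/t_k\rightharpoonup v$. By \eqref{exact} and \eqref{stat}, $\int_Q|gv_k|\le Ct_k$. The sign conditions pass to the weak limit, so $v\in C_0(u)$.

Fix $0<\delta\le\delta_0$ and let $E=\{x\in\Om:d(x)\ge\delta\}$. For a function $f$ on $Q$, write $f^i=\mathbf 1_Ef$ and $f^b=f-f^i$. Along a subsequence, $\|v_k^i\|_Q^2\to\sigma\in[\|v^i\|_Q^2,1]$. Put
$$z_k=S_{u+h_k}(yv_k),\qquad \hat z_k=S_{u+h_k^b}(yv_k^b),\qquad\text{so that}\quad z_k-\hat z_k=S_{u+h_k}(yv_k^i+h_k^i\hat z_k).$$
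The last source is supported in $(0,T)\times E$ and converges weakly to $yv^i$. By Proposition \ref{weak}, $z_k\rightharpoonup\rho_v$ and $\hat z_k\rightharpoonup\rho_{v^b}$ in $X$, while $z_k-\hat z_k\to\rho_{v^i}$ in $\CL$. Also $\mathbf 1_Ez_k\to\mathbf 1_E\rho_v$ by \eqref{comp}.

The perturbation $h_k^b$ is admissible and $gh_k^i\ge0$. So \eqref{exact} gives
$$
\frac{\D(h_k)-\D(h_k^b)}{t_k^2}\ge\alpha\|v_k^i\|_Q^2+2\int_Qq\big(v_k^iz_k+v_k^b(z_k-\hat z_k)\big)+\big((z_k-\hat z_k)(T),(z_k+\hat z_k)(T)\big).
$$
Each product after the first term has a strongly convergent factor. The right-hand side therefore tends to $\alpha(\sigma-\|v^i\|_Q^2)+\J''(u)v^2-\J''(u)(v^b)^2$. By \eqref{BL}, $\liminf\D(h_k^b)/t_k^2\ge\gamma_0(1-\sigma)$. With $c=\min\{\alpha,\gamma_0\}$ we obtain
$$0\ge c\,(1-\|v^i\|_Q^2)+\J''(u)v^2-\J''(u)(v^b)^2 .$$
Letting $\delta\to0$ gives $0\ge c(1-\|v\|_Q^2)+\J''(u)v^2$. This is false if $v=0$. If $v\ne0$ it contradicts \eqref{SSC}, because $\|v\|_Q\le1$.
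\end{proof}

We come to the main theorem, in which \eqref{BL} is no longer assumed.

\begin{theorem}[Second-order sufficient conditions]\label{thmmain}
Let $u$ be a stationary control. If $\Sigma\cap\overline\omega\ne\emptyset$, suppose that Assumption \ref{ass2} holds and that, at every $\xi\in\Sigma\cap\overline\omega$, the functions $y^0$, $y^d$, $u$ have limits and
\begin{equation}\label{horizon}
T\le\tau\big(u(\xi),M-\lambda(\xi)\big).
\end{equation}
Then $u$ has quadratic growth if and only if it satisfies \eqref{SSC}.

Condition \eqref{horizon} holds whenever $T\le T^*(M,\lambda(\xi))$, and it holds for every $T$ if $u(\xi)\le0$.
\end{theorem}

\begin{proof}
The last assertion follows from \eqref{tauT}, the monotonicity of $\tau$, and $u(\xi)\le M$. By Theorem \ref{thmchar}, it remains to prove \eqref{BL}.

Suppose that \eqref{BL} fails. There are admissible $h_k\ne0$, vanishing where $d\ge1/k$, such that $\D(h_k)\le t_k^2/k$ with $t_k=\|h_k\|_Q$. Then $t_k\to0$, and $v_k:=h_k/t_k\rightharpoonup0$ because the measures of the supports tend to zero. Let $w_k=u+h_k$ and $z_k=S_{w_k}(yv_k)$, so that $G(w_k)=y+t_kz_k$. By Proposition \ref{weak} and \eqref{comp},
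\begin{equation}\label{m0}
z_k\rightharpoonup0\ \text{ in }X,\qquad\sqrt a\,z_k\to0\ \text{ in }\CL .
\end{equation}
For $\chi\in C_c^\infty(\R^n)$ define
$$F_k(\chi)=\int_Q\chi^2\Big(\frac{2gv_k}{t_k}+\alpha v_k^2+2qv_kz_k\Big)+\|\chi z_k(T)\|^2 .$$
We claim that for every $\xi\in\overline\Om$ there are a ball $B$ centred at $\xi$ and $c>0$ such that
\begin{equation}\label{claim}
\liminf_{k\to\infty}\big(F_k(\chi)-c\|\chi v_k\|_Q^2\big)\ge0\qquad\text{for all }\chi\in C_c^\infty(B).
\end{equation}
Granting this, take finitely many $\chi_j$ supported in such balls, with $\sum\chi_j^2=1$ on $\overline\Om$. By \eqref{exact}, $\D(h_k)/t_k^2=\sum_jF_k(\chi_j)$. This has a positive lower limit, which is a contradiction.

We prove \eqref{claim} in five steps. The constants $C$ and $L$ below do not depend on $B$ or $\chi$. The choices of $B$ and $c$ will not depend on the subsequences taken, so we may extract subsequences freely and assume that $\|\chi v_k\|_Q\to N$.

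\textbf{Step 1. Localization.} Let $\tilde z_k=S_{w_k}(\chi yv_k)$ and $e_k=\chi z_k-\tilde z_k$. For $\phi\in H^1_a(\Om)$,
$$(\partial_te_k,\phi)+\E(e_k,\phi)=(w_ke_k,\phi)+\int_\Om a\nabla\chi\cdot(z_k\nabla\phi-\phi\nabla z_k)\,dx .$$
Both $z_k$ and $e_k$ are bounded in $L^2(0,T;H^1_a(\Om))$, and \eqref{m0} also holds for $\tilde z_k$. For $\phi=e_k$, the last integral thus tends to zero in $L^1(0,T)$. Gronwall's lemma gives $e_k\to0$ in $\CL$. Applying \eqref{est} to $\tilde z_k$, we may assume that $\|\chi z_k(t)\|\to\varphi_0(t)$ uniformly on $[0,T]$, where
\begin{equation}\label{m1}
\varphi_0(0)=0,\qquad\|\varphi_0\|_{H^1(0,T)}\le C\|y\|_{L^\infty(Q_B)}N .
\end{equation}
Since $gv_k\ge0$, we have
\begin{equation}\label{m2}
\liminf F_k(\chi)\ge\alpha N^2-CN\|\varphi_0\|_{L^2(0,T)} .
\end{equation}

\textbf{Step 2. The easy points.} If $\xi\notin\overline\omega$, choose $B$ disjoint from $\omega$. Then $\chi v_k=0$ and \eqref{claim} is clear.

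If $\lambda(\xi)=\infty$, test the equation for $z_k$ with $\chi^2z_k$. By \eqref{IMS}, \eqref{m0} and \eqref{m1}, $\int_0^T\E(\chi z_k)\,dt\le CN^2+o(1)$. Given $\eps>0$, \eqref{lambda} then yields $\|\varphi_0\|_{L^2}\le\eps N$ if $B$ is small enough.

If $\xi\in\Sigma\cap\overline\omega$ and $y^0(\xi)=0$, the same bound follows from \eqref{m1} and Remark \ref{const}. In these two cases \eqref{m2} gives \eqref{claim}.

\textbf{Step 3. Elimination of the adjoint state.} From now on, $\xi\in\Sigma\cap\overline\omega$ and $y^0(\xi)\ne0$. Let $\bar u=u(\xi)$, $\bar y(t)=y^0(\xi)e^{\bar ut}$, $c_0=\frac14e^{-2KT}$ and $0<\eps\le c_0$. By Remark \ref{const}, Lemma \ref{frozen}(i) and \eqref{lambda}, we can choose $B$ so that
\begin{equation}\label{m3}
|u-\bar u|\le\eps,\qquad|y/\bar y-1|\le\eps,\qquad G(w_k)/\bar y\ge2c_0\qquad\text{in $Q_B$, for all }k,
\end{equation}
and so that $\E(f)\ge(\lambda(\xi)-\eps)\|f\|^2$ for all $f\in H^1_a(\Om)$ vanishing outside $B$. The function $\theta_k=z_k/\bar y$ solves
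\begin{equation}\label{theta}
\partial_t\theta_k+A\theta_k=(w_k-\bar u)\theta_k+(y/\bar y)v_k,\qquad\theta_k(0)=0 .
\end{equation}
By Step 1, $\|\chi\theta_k(t)\|$ converges uniformly to $\varphi=\varphi_0/|\bar y|$, and $\|\varphi\|_{H^1}\le LN$.

In $Q_B$ we have $q=(g-\alpha u)/y$ and $G(w_k)/y>0$. As $gv_k\ge0$, it follows that
$$
\frac{gv_k}{t_k}+qv_kz_k=\frac{gv_k}{t_k}\,\frac{G(w_k)}{y}-\alpha u\,\frac{v_kz_k}{y}\ \ge\ -\alpha\bar u\,v_k\theta_k-C\eps|v_k\theta_k| .
$$
Consequently
\begin{equation}\label{m4}
F_k(\chi)\ge(\alpha-C\eps)N^2-2\alpha\bar u\int_Q\chi^2v_k\theta_k+\bar y(T)^2\varphi(T)^2+o(1).
\end{equation}

\textbf{Step 4. The case $\bar u>0$.} Here $M>0$, so $w_k\le M$ in all of $Q$. Test \eqref{theta} with $\chi^2\theta_k$ and use \eqref{IMS} and \eqref{m0}. We get
$$
\frac12\frac d{dt}\|\chi\theta_k\|^2\le\big(M-\lambda(\xi)-\bar u+\eps\big)\|\chi\theta_k\|^2+(1+\eps)\|\chi v_k\|\,\|\chi\theta_k\|+o(1),
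$$
where $o(1)$ is uniform in $t$. We may assume that $t\mapsto\|\chi v_k(t)\|$ converges weakly in $L^2(0,T)$ to some $\psi\ge0$. Then $\|\psi\|_{L^2}\le N$ and
$$\varphi\varphi'\le\big(M-\lambda(\xi)-\bar u+\eps\big)\varphi^2+(1+\eps)\psi\varphi .$$
By \eqref{horizon}, Lemma \ref{riccati} applies with $\mu=\bar u$, $\nu=M-\lambda(\xi)$ and $\beta=\bar y(T)^2/\alpha$. Its constant $\eta$ does not depend on $\eps$. Moreover $\limsup\int_Q\chi^2v_k\theta_k\le\int_0^T\psi\varphi$. For $\eps\le\eta$, inequality \eqref{m4} therefore gives $\liminf F_k(\chi)\ge(\alpha\eta-C\eps)N^2$. Taking $\eps$ small proves \eqref{claim}.

\textbf{Step 5. The case $\bar u\le0$.} By \eqref{m3},
$$R_k:=1+t_k\theta_k=G(w_k)/\bar y+1-y/\bar y\ge c_0\qquad\text{in }Q_B .$$
In $Q_B$, the right-hand side of \eqref{theta} differs from $v_kR_k$ by at most $\eps(|\theta_k|+|v_k|)$. Let
$$\Phi_k(s)=\int_0^s\frac{\sigma\,d\sigma}{\max\{1+t_k\sigma,c_0\}} .$$
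This function is nonnegative and convex, its derivative is Lipschitz, and $|\Phi_k'(s)|\le|s|/c_0$. In $Q_B$ we have $\Phi_k'(\theta_k)=\theta_k/R_k$. Testing \eqref{theta} with $\chi^2\Phi_k'(\theta_k)$ gives
\begin{multline*}
0\le\int_\Om\chi^2\Phi_k(\theta_k(T))\,dx+\int_Qa\chi^2\Phi_k''(\theta_k)|\nabla\theta_k|^2\\
\le\int_Q\chi^2v_k\theta_k-2\int_Qa\chi\,\Phi_k'(\theta_k)\nabla\chi\cdot\nabla\theta_k+C\eps N^2+o(1).
\end{multline*}
The integral containing $\nabla\chi$ tends to zero by \eqref{m0}. Hence $\liminf\int_Q\chi^2v_k\theta_k\ge-C\eps N^2$. Since $\bar u\le0$, \eqref{m4} gives $\liminf F_k(\chi)\ge(\alpha-C\eps)N^2$, and \eqref{claim} follows for small $\eps$.
\end{proof}

To show that $T^*$ cannot be increased, we need nearly optimal functions in \eqref{lambda} that are compatible with the control constraints.

\begin{lemma}\label{trunc}
Let $\lambda(\xi)<\ell<\infty$. There is a constant $C_\ell$ such that, for every $r>0$, some nonzero $f\in H^1_a(\Om)$ vanishes outside $B_r(\xi)$ and satisfies
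$$0\le f\le1,\qquad\E(f)\le\ell\|f\|^2,\qquad\|f\|_{L^1(\Om)}\le C_\ell\|f\|^2 .$$
\end{lemma}

\begin{proof}
Fix $\ell'\in(\lambda(\xi),\ell)$, and then $\Lambda>0$ with $(\ell-\ell')\log(1+\Lambda)>2\ell+\frac12$. The infimum in \eqref{lambda} increases as $r$ decreases. So there is $\phi\ge0$ vanishing outside $B_r(\xi)$ with $\|\phi\|=1$ and $\E(\phi)\le\ell'$. For $s>0$ let $\phi_s=\min\{(\phi-s)^+,\Lambda s\}$. By Fubini's theorem,
$$
\int_0^\infty\E(\phi_s)\frac{ds}s=\E(\phi)\log(1+\Lambda),\qquad\int_0^\infty\|\phi_s\|_{L^1}\,ds\le\frac12,
$$
$$
\int_0^\infty\|\phi_s\|^2\frac{ds}s\ge\int_{1/(1+\Lambda)}^1(1-s)^2\frac{ds}s\ge\log(1+\Lambda)-2 .
$$
By the choice of $\Lambda$, some $s>0$ satisfies $\E(\phi_s)+s\|\phi_s\|_{L^1}<\ell\|\phi_s\|^2$. Take $f=\phi_s/(\Lambda s)$ and $C_\ell=\Lambda\ell$.
\end{proof}

\begin{theorem}[Sharpness of the horizon]\label{thmsharp}
Let $\omega=\Om$, $\alpha>0$ and $m<M$. Suppose that $T>T^*(M,\lambda(\xi))$ for some $\xi\in\partial\Om$. Then there are constants $y^0,y^d>0$ such that $u\equiv M$ is stationary and satisfies \eqref{SSC}, but is not an $L^2$-local solution.
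\end{theorem}

\begin{proof}
\textbf{Step 1. The time profile.} By \eqref{Tstar}, we have $M>0$ and there is $\ell\in(\lambda(\xi),2M)$ with $T^*(M,\ell)<T$. Write $\cos\vartheta=1-\ell/M$ with $\vartheta\in(0,\pi)$, and put $\sigma=M\sin\vartheta$. Then $T^*(M,\ell)=\vartheta/\sigma$. Let
$$\varphi(t)=\sin\sigma t,\qquad\psi(t)=\varphi'(t)+\ell\varphi(t)=2M\sin(\vartheta/2)\cos(\sigma t-\vartheta/2).$$
Choose $t_1<T$ slightly larger than $\vartheta/\sigma$. Then $\psi>0$ on $[0,t_1]$ and
\begin{equation}\label{neg}
\int_0^{t_1}(\psi^2-2M\psi\varphi)\,dt=M\sin(\sigma t_1)\sin(\vartheta-\sigma t_1)=:-c_1<0 .
\end{equation}
We redefine $\psi$ to be zero on $(t_1,T]$.

\textbf{Step 2. The data.} For $c,\eps\in(0,1)$ take
$$y^0=c,\qquad y^d=ce^{MT}+(\alpha M+\eps)e^{-MT}/c .$$
For $u\equiv M$ we find $y=ce^{Mt}$, $yq=-(\alpha M+\eps)$ and $g=-\eps$. So $u$ is stationary and $C_0(u)=\{0\}$. In particular \eqref{SSC} holds.

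\textbf{Step 3. The perturbation.} Let $f$ be given by Lemma \ref{trunc} and let $h=-s\psi(t)f(x)$. For small $s\in(0,1)$, independently of $r$, this perturbation is admissible and $|h|\le K$. We have $G(u+h)-y=y\theta$, where $\theta=S_hh=S_0h+S_0(h\theta)$. By \eqref{exact},
$$\D(h)=2\eps\|h\|_{L^1(Q)}+\alpha\|h\|_Q^2-2(\alpha M+\eps)\int_Qh\theta+c^2e^{2MT}\|\theta(T)\|^2 .$$
The spectral theorem and Jensen's inequality give $(e^{-tA}f,f)\ge e^{-\ell t}\|f\|^2$. Hence
$$\int_Qh\,S_0h\ge s^2\|f\|^2\int_0^{t_1}\!\!\int_0^t\psi(t)\psi(t')e^{-\ell(t-t')}\,dt'\,dt=s^2\|f\|^2\int_0^{t_1}\psi\varphi\,dt .$$
Using \eqref{est}, \eqref{neg} and $\|f\|_{L^1}\le C_\ell\|f\|^2$, we obtain
$$\D(h)\le s^2\|f\|^2\big(-\alpha c_1+C(s+\eps/s+c^2)\big),$$
with $C$ independent of $r$, $s$, $\eps$ and $c$. Fix first $s$, and then $\eps$ and $c$, so that the bracket is negative. Then $\D(h)<0$ for every $r$, while $\|h\|_Q\to0$ as $r\to0$.
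\end{proof}

Recall that the second-order test is the implication from \eqref{stat} and \eqref{SSC} to quadratic growth.

\begin{corollary}\label{cor}
Let $\omega=\Om$ and $\lambda_*=\inf_{\partial\Om}\lambda$.
\begin{enumerate}[(i)]
\item The test is valid for all $T,\alpha,m,M$ and all $y^0,y^d\in L^\infty(\Om)$ if and only if the embedding $H^1_a(\Om)\hookrightarrow L^2(\Om)$ is compact.
\item Fix $T,\alpha,m,M$ and let Assumption \ref{ass2} hold. The test is valid for all $y^0,y^d\in C(\overline\Om)$ and all stationary controls having limits at the points of $\Sigma$ if and only if $T\le T^*(M,\lambda_*)$.
\item Fix $T,\alpha,m,M$ and let $a$ be flat at every boundary point. The test is valid for all $y^0,y^d\in C(\overline\Om)$ and all stationary controls if and only if $MT\le1$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), combine Lemma \ref{embed}(i) with Theorems \ref{thmmain} and \ref{thmsharp}; if $\xi\in\Sigma$, take $M>\lambda(\xi)/2$ and $T$ large. The same two theorems give (ii), because $T^*(M,\cdot)$ is nondecreasing, and continuous where it is finite. In (iii), Theorem \ref{thmlimit} shows that $\lambda\equiv0$ on $\partial\Om$ and, when $MT\le1$, that every stationary control has limits. So (iii) follows from (ii).
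\end{proof}

We close with the model coefficients.

\begin{example}
Let $\omega=\Om$ be the unit ball of $\R^n$ and $a(x)=(1-|x|^2)^\kappa$ with $\kappa>0$. Lemma \ref{embed}(iii) and Corollary \ref{cor} give three regimes.
\begin{enumerate}[-]
\item If $\kappa<2$, then $\lambda\equiv\infty$. The test is valid for all parameters and all bounded data.
\item If $\kappa=2$, then $\lambda\equiv1$ on $\partial\Om$. Consider data in $C(\overline\Om)$ and controls having boundary limits. If $M\le\frac12$, the test is valid for every $T$. If $M>\frac12$, it is valid throughout this class exactly when
$$T\le\frac{\arccos(1-1/M)}{\sqrt{2M-1}} .$$
\item If $\kappa>2$, then $a$ is flat at every boundary point. The test is valid for all data in $C(\overline\Om)$ and all stationary controls exactly when $MT\le1$.
\end{enumerate}
Finally, on $(-1,1)$ the coefficient $a=(1-x^2)^2\log\big(e/(1-x^2)\big)$ violates \eqref{KDZ} but has $\lambda(\pm1)=\infty$. The test is valid for it with no restriction on the parameters or on the bounded data.
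\end{example}

\end{document}
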